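# Minimax Rates for Exploiting Feature Heterogeneity in Federated Multi-task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Yang and Shen introduced a federated multi-task learning (FMTL) model in which the linear head of each task has mean squared response at most $\Delta$ on the features of every other task. They bounded the excess risk of least squares on datasets augmented with zero-labelled samples. Their bound has a non-vanishing bias and coefficients that the model leaves unbounded. We sharpen that bound and then determine the minimax rate of the model. For $M$ balanced tasks, $n$ samples, feature dimension $k$ and noise level $\sigma^2$, the rate is**
$$\frac{\sigma^2k}{n}+\min\Big\{k\Delta,\ \sqrt{\frac{\sigma^2kM\Delta}{n}},\ \frac{\sigma^2kM}{n}\Big\}.$$
**It is attained by augmented least squares with weights derived from a D-optimal design, and it can be attained without knowing $\Delta$. The result extends to unequal sample sizes, arbitrary task weights and covariate shift. For bounded signals, it also extends to arbitrary feature distributions and to tasks with fewer than $k$ samples. The lower bound matches up to a constant when $M$ is polynomial in $k$, and up to a factor $\mathcal O(1+\log^2M/\log^2k)$ in general.**

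## I. Introduction

Federated learning trains models on data that remain with the clients, and these data are rarely identically distributed. Liu, Yang and Shen [1] identified a setting in which this heterogeneity can help. If the head of each task is nearly orthogonal to the features of the other tasks, then a sample of one task can be reused, with label zero, by all the others. The main theorem of [1] bounds the excess risk of weighted least squares on the resulting augmented datasets.

That theorem does not determine how much near-orthogonality is worth. Its bias term persists as $n\to\infty$, its variance term is proportional to $k^{3/2}$, and both are multiplied by condition numbers that can be arbitrarily large. No lower bound accompanies it. In this work, we give upper and lower bounds that involve no comparison between the covariances of different tasks.

Several lines of work are related. For a parameter in a *known* ellipsoid or intersection of ellipsoids, [2]–[4] characterize the risk of each instance through an optimization problem, up to constant or logarithmic factors. Here the ellipsoids constraining one task are the unknown covariances of the others, and they cannot be estimated individually when samples are few. Our closed-form rate comes from this coupling between tasks. Minimax results for multi-task regression such as [5]–[7] assume that the heads are close or share a small subspace, and we assume neither. Near-orthogonality also appears in model merging as weight disentanglement [8], where Gram-matrix penalties are used to encourage it [9]. We know of no earlier minimax rate for the model of [1].

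We make the following contributions.

• We sharpen Theorem 1 of [1] for the same estimator. The factor $k^{3/2}$ becomes $k$, and the bias coefficient decreases (Theorem 1 and Corollary 1).

• We give a weight assignment that attains the rate above, with a guarantee for every task, and a version that adapts to $\Delta$ (Theorem 2 and Corollary 2). The client weights of [1] cannot attain this rate, however they are chosen.

• For bounded signals, we remove the sub-gaussian feature assumption, the invertibility assumption and all sample size requirements (Theorem 3).

• We prove a lower bound against all learning rules in both settings (Theorem 4).

We borrow several tools. The weights use the equivalence theorem of Kiefer and Wolfowitz [10], and related block weights are used for group-robust regression in [11]. The term $k\Delta$ parallels the amplification of misspecification error in linear bandits, which was established with optimal designs and nearly orthogonal vectors [12], [13]. Theorem 3 builds on the leave-one-out arguments of [14], [15], and Corollary 2 uses Lepski's method [16]. The lower bound combines Assouad's method [17] with random subspaces and DeVore's polynomial construction [18].

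**Notations.** We write $[M]=\{1,\dots,M\}$ and $\|x\|_{\mathbf A}^2=x^T\mathbf Ax$. For a matrix, $\|\mathbf A\|$ is the spectral norm and $\mathbf A^+$ is the pseudoinverse. The semidefinite order is $\preceq$, and $\mathbf e_j$ is a standard basis vector. The sub-gaussian norm is $\|X\|_{\psi_2}=\sup_{j\ge1}j^{-1/2}(\mathbb E|X|^j)^{1/j}$. Logarithms are natural.

## II. Problem Formulation

There are $N$ clients and $M\ge2$ tasks. As in [1], the common representation is known, so we work directly with features $z\in\mathbb R^k$, where $k\ge4$. Client $i$ performs a set $\mathcal C_i$ of $m$ tasks. For $c\in\mathcal C_i$, it holds $n_i^c$ samples whose features have distribution $Q_i^c$ and finite second moment $\mathbf\Lambda_i^c=\mathbb E[zz^T]$. These distributions may vary with both the task and the client.

Index all $n$ samples by $s$. Let $\mathcal S^c$ be the set of samples of task $c$, let $n^c=|\mathcal S^c|\ge1$, and let $n_i$ be the number of samples at client $i$. Define
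$$Q^c=\sum_i\frac{n_i^c}{n^c}Q_i^c,\qquad \hat{\mathbf\Lambda}^c=\frac1{n^c}\sum_{s\in\mathcal S^c}z_sz_s^T,\qquad \mathbf\Lambda^c=\mathbb E\hat{\mathbf\Lambda}^c .$$

**Excess Risk.** Task $c$ has a true head $w_c^*$, a weight $\alpha^c\ge0$, and a test distribution $\bar Q^c$ with second moment $\bar{\mathbf\Lambda}^c$. Not all $\alpha^c$ are zero. The excess risk of predictors $\{f_c\}$ under the quadratic loss is
$$\mathcal E=\sum_c\alpha^c\,\mathbb E_{z\sim\bar Q^c}\big(f_c(z)-z^Tw_c^*\big)^2 .$$
For linear predictors it equals $\sum_c\alpha^c\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}$.

## III. Multi-task Linear Regression

For $s\in\mathcal S^c$, the label is $y_s=z_s^Tw_c^*+\epsilon_s$. All features and noise variables are mutually independent.

**Assumptions.** The following are Assumptions 1 and 4 of [1]. They hold throughout, with $\sigma,\Delta>0$.

*Assumption 1:* $\mathbb E e^{\lambda\epsilon_s}\le e^{\lambda^2\sigma^2/2}$ for all $s$ and all $\lambda\in\mathbb R$.

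*Assumption 2:* $\|w_c^*\|^2_{\mathbf\Lambda_i^{c'}}\le\Delta$ for all $i$, $c$ and $c'\in\mathcal C_i\setminus\{c\}$.

Averaging over clients gives $\|w_c^*\|^2_{\mathbf\Lambda^{c'}}\le\Delta$ for $c'\neq c$. Each of our two minimax settings uses just one of the next two assumptions. In both, $\kappa_c>0$ measures covariate shift, and $\kappa_c=1$ is valid when $\bar Q^c=Q^c$.

*Assumption 3 (light tails):* Each $\mathbf\Lambda^c$ is invertible and $\bar{\mathbf\Lambda}^c\preceq\kappa_c\mathbf\Lambda^c$. There is $K\ge1$ such that $\|u^Tz_s\|_{\psi_2}\le K\|u\|_{\mathbf\Lambda^c}$ for all $u$, $c$ and $s\in\mathcal S^c$.

*Assumption 4 (bounded signal):* For each $c$, we have $|z^Tw_c^*|\le\sigma$ almost surely under $Q^c$, and $\bar Q^c\le\kappa_cQ^c$ as measures.

Assumptions 2 and 3 of [1] imply our Assumption 3 with finite $K$ and $\kappa_c$. The constant $K$ will affect only the required sample size. In Assumption 4, $\sigma$ is a common bound on the signal and the noise level.

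**Augmented Datasets.** Fix a task $c$. Give each sample a weight $\omega_s\ge0$, which may depend on the features but not on the labels. Let $\hat w_c$ be the minimum-norm minimizer of
$$\sum_{s\in\mathcal S^c}\omega_s(y_s-z_s^Tw)^2+\sum_{s\notin\mathcal S^c}\omega_s(z_s^Tw)^2. \tag{1}$$
Let $\mathbf X$ have rows $\sqrt{\omega_s}\,z_s^T$ for $s\in\mathcal S^c$, and set
$$\mathbf S=\mathbf X^T\mathbf X,\quad \mathbf P=\sum_{s\notin\mathcal S^c}\omega_sz_sz_s^T,\quad \mathbf G=\mathbf S+\mathbf P,\quad \mathbf H_c=\mathbf X\mathbf G^+\mathbf X^T .$$
Then $\hat w_c=\mathbf G^+\sum_{s\in\mathcal S^c}\omega_sz_sy_s$ and $0\preceq\mathbf H_c\preceq\mathbf I$. For all weight assignments below, it suffices that each client uploads $\sum zz^T$ and $\sum zy$ once for each of its tasks.

## IV. Excess Risk Upper Bound

All proofs are in the Appendix.

### A. Arbitrary weights

**Theorem 1:** Let $\bar\omega=\max_{s\in\mathcal S^c}\omega_s$ and $t>0$. Conditionally on the features, with probability at least $1-e^{-t}$,
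$$\|\hat w_c-w_c^*\|^2_{\mathbf S}\le2\|\mathbf H_c-\mathbf H_c^2\|\,\|w_c^*\|_{\mathbf P}^2+2\bar\omega\sigma^2\big(2\operatorname{tr}\mathbf H_c^2+3t\|\mathbf H_c\|^2\big).$$

### B. Client weights

The estimator of [1] takes fixed $\beta_i^c\ge0$ with $\sum_i\beta_i^c=1$, and sets $\omega_s=\beta_i^c/n_i$ for every sample at client $i$. The matrices in [1] do not include the sample shares $n_i^c/n_i$, so we compare in the case $n_i^c=n_i/m$. Those matrices, assumed invertible, are then $\mathbf\Lambda_\beta^c=m\,\mathbb E\mathbf S$ and $\mathbf\Lambda_\beta^{\setminus c}=m\,\mathbb E\mathbf P$.

Put $a_\beta^c=\max_i n\beta_i^c/n_i$ and $\tilde{\mathbf\Gamma}=(\bar{\mathbf\Lambda}^c)^{1/2}(\mathbf\Lambda_\beta^c)^{-1/2}$. Let $g_1\ge\dots\ge g_k$ be the eigenvalues of $m(\mathbf\Lambda_\beta^{\setminus c})^{-1}\mathbf\Lambda_\beta^c$. Up to a sampling factor $1+\mathcal O(\delta)$, Theorem 1 of [1] bounds $\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}$ by
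$$2\|\tilde{\mathbf\Gamma}\|^2\Big(\frac{g_1^2\,\Delta}{g_k(1+g_1/m+g_1^2/m^2)}+\frac{b_3a_\beta^c\sigma^2k^{3/2}g_1^2}{nm}\Big) \tag{2}$$
with probability $1-3e^{-100k}$, where $b_3$ is a constant.

**Corollary 1:** Let $\tilde g_j=g_j/(1+g_j/m)$ and $0<\delta\le1/2$. Condition on features for which $\mathbf S$ and $\mathbf P$ lie between $1-\delta$ and $1+\delta$ times their expectations. With probability at least $1-e^{-t}$,
$$\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}\le2\|\tilde{\mathbf\Gamma}\|^2\Big(\Delta\max_j\frac{\tilde g_j^2}{g_j}+\frac{a_\beta^c\sigma^2}{nm}\Big[2\sum_j\tilde g_j^2+3t\tilde g_1^2\Big]\Big)\big(1+\mathcal O(\delta)\big).$$

*Remark 1:* The bias coefficient is at most $\tilde g_1^2/g_k$, so it is smaller than the one in (2). It is also at most $m/4$, whereas the one in (2) is unbounded. At $t=100k$, the square bracket is at most $302kg_1^2$, which replaces $k^{3/2}$ by $k$. Lemma 3 bounds the probability of the conditioning event. For $\beta_i^c=n_i/n$ and fixed sub-gaussian constants, it gives $\delta=\mathcal O(\sqrt{k/n^c}+\sqrt{k/(n-n^c)})$, as in [1].

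## V. Excess Risk-Aware Weight Assignment

Let $v_c=\sigma^2/n^c$, $\pi_c=\alpha^c\kappa_c$ and $V=\max_c\pi_cv_c$. Define
$$\varphi_c(\Delta)=\min\big\{k\Delta,\ \sqrt{kv_c\Delta},\ kv_c\big\},$$
$$\mathcal R(\Delta)=\max_{\ell\ge0,\ \sum_c\ell_c\le k}\ \sum_c\pi_c\min\{\sigma^2,\ell_cv_c\}+\sum_c\pi_c\min\{\sigma^2,\varphi_c(\Delta)\}. \tag{3}$$
If every $n^c\ge k$, this simplifies to
$$\mathcal R(\Delta)=kV+\sum_c\pi_c\varphi_c(\Delta). \tag{4}$$
For $\pi_c=1/M$ and $n^c=n/M$, (4) is the rate in the abstract.

We assign weights by task. Given a probability vector $\mu$ on $[M]$, the weights used to train task $c$ are
$$\omega_s=\frac{(1-\rho_c)\mu_{c'}+\rho_c\mathbf 1\{c'=c\}}{n^{c'}}\quad(s\in\mathcal S^{c'}),\qquad \rho_c=\frac{\varphi_c(\Delta)}{kv_c}\in(0,1]. \tag{5}$$
The value $\rho_c=1$ gives separate least squares for task $c$. Write $\mathbf U=\sum_c\mu_c\hat{\mathbf\Lambda}^c$.

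### A. Light-tailed features

Choose $\mu$ to maximize the concave function $\log\det\mathbf U$ over the probability simplex. This is the D-optimal design on the tasks.

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $t>0$, and suppose that Assumption 3 holds and $n^c\ge CK^4(k+t+\log M)$ for all $c$. With the weights (5) and D-optimal $\mu$, with probability at least $1-3e^{-t}$,
$$\mathcal E\le\sum_c\pi_c\big(14\varphi_c(\Delta)+8\mu_ckv_c\big)+12tV\le14\,\mathcal R(\Delta)+12tV .$$

*Remark 2:* The estimator uses neither $\alpha^c$ nor $\bar Q^c$. Taking $\alpha=\mathbf e_c$ therefore gives, for each task and with the same probability,
$$\|\hat w_c-w_c^*\|^2_{\bar{\mathbf\Lambda}^c}\le\kappa_c\Big(14\varphi_c(\Delta)+\frac{\sigma^2(8\mu_ck+12t)}{n^c}\Big).$$
Unlike (2), this bound contains no $g_j$ and tends to zero as $n^c$ grows. The dimensions $\mu_ck$ sum to $k$, whereas separate training pays $k$ for each task.

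**Corollary 2:** Under the conditions of Theorem 2, there is an estimator that uses $\sigma$, $t$ and $\{\pi_c\}$, but not $\Delta$, and satisfies $\mathcal E\le468\,\mathcal R(\Delta)+108tV$ with probability at least $1-3e^{-t}$.

*Remark 3:* Client weights cannot attain this rate. Take $m=M=k$, equal sample shares, $\alpha^c=1/k$, and
$$Q_i^c=\bar Q^c=\mathcal N(0,\ \mathbf e_c\mathbf e_c^T+\mathbf I/k),\qquad w_c^*=\sqrt{k\Delta}\,\mathbf e_c .$$
Assumption 2 holds, and $\sum_c\mathbf\Lambda^c=2\mathbf I$. As the local sample sizes grow, $\mathbf G^{-1}\mathbf P\to\mathbf I-\mathbf\Lambda^c/2$ uniformly over the client weights. The conditional bias is $-\mathbf G^{-1}\mathbf Pw_c^*$, so the expected excess risk is eventually at least $k\Delta/8$. For fixed $\Delta$, the estimator of [1] is thus inconsistent. For $\Delta=v_c$, both it and separate least squares have risk of order at least $k\Delta$, while $\mathcal R(\Delta)=(1+\sqrt k)\Delta$.

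### B. Arbitrary features and sample sizes

**Theorem 3:** Suppose that Assumption 4 holds. Use the weights (5) with $\mu_c\propto\pi_c\min\{\sigma^2,\varphi_c(\Delta)\}$, and let $f_c(z)$ be $z^T\hat w_c$ clipped to $[-\sigma,\sigma]$. Then, for all sample sizes,
$$\mathbb E\,\mathcal E\le112\,\mathcal R(\Delta).$$

*Remark 4:* The features may be heavy-tailed or degenerate, and each local dataset may consist of one sample. In the balanced case, the risk is $o(\sigma^2)$ as soon as $n\gg k$ and $n^c\gg k\Delta/\sigma^2$. Applying the optimal single-task bounds of [14], [15] to each task requires $n^c\gg k$ for the same conclusion.

## VI. Excess Risk Lower Bound

Set $r=1$ if $\log M\le\min\{k,n^c,\sqrt{k\Delta/v_c}\}$ for every $c$. Otherwise set $r=\lceil4\log M/\log k\rceil$.

**Theorem 4:** Fix $k$, $\sigma$, $\Delta$, $\{\alpha^c\}$ and $\{n_i^c\}$. Consider instances with Gaussian noise that satisfy Assumptions 1 and 2 and belong to one of these classes:

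(a) Gaussian features, with Assumption 3 holding for $K=1$ and prescribed $\{\kappa_c\}$;

(b) Assumption 4 holding with $\kappa_c=1$.

For each class and every learning rule, even one that knows all training and test feature distributions, there is an instance in the class on which
$$\mathbb P\Big(\mathcal E\ge\frac{\mathcal R(\Delta/r^2)}{6144}\Big)\ge\frac18 .$$

*Remark 5:* We have $\mathcal R(\Delta/r^2)\ge\mathcal R(\Delta)/r^2$. Hence Theorem 2 with $t=k$, and Theorem 3 with $\kappa_c=1$, are minimax optimal up to a factor $\mathcal O(r^2)$. If $M\le k^A$, this factor depends only on $A$. It is an absolute constant in the first case of the definition of $r$, which allows exponentially many tasks.

*Remark 6:* Given $\{n^c\}$, the rate does not depend on $N$ or $m$. If $\sum_c\alpha^c=1$ and $\kappa_c=1$, then (4) is at least $\sigma^2k/n$. The factor $1/m$ in (2) therefore gives no uniform gain over centralized regression with $n$ samples. The uniform gain is over separate training. For balanced tasks it reaches order $M$ when $\Delta\le\sigma^2\max\{1,k/M\}/n$.

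## VII. Conclusions

We sharpened the excess risk bound of [1] and showed that augmented least squares, with suitable task weights, attains the minimax rate (3) whenever the number of tasks is polynomial in the dimension. For superpolynomially many tasks, our bounds can differ by a factor $\mathcal O(\log^2M/\log^2k)$, and we have not determined the exact order in that range.

## Appendix

### A. Preliminary lemmas

We use the tail inequality of [19]. If $\mathbb Ee^{u^T\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, and $\mathbf\Sigma=\mathbf A^T\mathbf A$, then with probability at least $1-e^{-t}$,
$$\|\mathbf A\xi\|^2\le\sigma^2\big(\operatorname{tr}\mathbf\Sigma+2\sqrt{t\operatorname{tr}\mathbf\Sigma^2}+2t\|\mathbf\Sigma\|\big)\le\sigma^2\big(2\operatorname{tr}\mathbf\Sigma+3t\|\mathbf\Sigma\|\big). \tag{6}$$

**Lemma 1:** Let $\xi=(\sqrt{\omega_s}\epsilon_s)_{s\in\mathcal S^c}$. Then
$$\mathbf X(\hat w_c-w_c^*)=-\mathbf X\mathbf G^+\mathbf Pw_c^*+\mathbf H_c\xi,\qquad \|\mathbf X\mathbf G^+\mathbf Pw_c^*\|^2\le\|\mathbf H_c-\mathbf H_c^2\|\,\|w_c^*\|^2_{\mathbf P}.$$

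*Proof:* The identity follows from $\hat w_c=\mathbf G^+(\mathbf Sw_c^*+\mathbf X^T\xi)$ and $\mathbf X=\mathbf X\mathbf G^+\mathbf G$. For the inequality, put $\mathbf A=\mathbf X\mathbf G^+\mathbf P^{1/2}$. Then $\mathbf A\mathbf A^T=\mathbf X\mathbf G^+(\mathbf G-\mathbf X^T\mathbf X)\mathbf G^+\mathbf X^T=\mathbf H_c-\mathbf H_c^2$. ∎

**Lemma 2:** Use the weights (5), and suppose that the range of $\hat{\mathbf\Lambda}^c$ lies in that of $\mathbf U$. Define
$$\tau_c=\operatorname{tr}(\mathbf U^+\hat{\mathbf\Lambda}^c),\qquad \hat\Delta_c=\sum_{c'\ne c}\mu_{c'}\|w_c^*\|^2_{\hat{\mathbf\Lambda}^{c'}},\qquad \epsilon^c=(\epsilon_s)_{s\in\mathcal S^c}.$$
Then $\|\hat w_c-w_c^*\|_{\hat{\mathbf\Lambda}^c}=\|b_c+\mathbf H_c\epsilon^c/\sqrt{n^c}\|$ for a vector $b_c$ that does not depend on the noise, and
$$\|b_c\|^2\le\hat\Delta_c\min\Big\{\tau_c,\frac{1-\rho_c}{\rho_c}\Big\},\qquad \operatorname{tr}\mathbf H_c^2\le(\rho_c+\mu_c)\max\{k,\tau_c\}. \tag{7}$$

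*Proof:* Write $\rho=\rho_c$ and $\theta=\rho+(1-\rho)\mu_c$. Then
$$\mathbf S=\theta\hat{\mathbf\Lambda}^c,\qquad \mathbf G=(1-\rho)\mathbf U+\rho\hat{\mathbf\Lambda}^c,\qquad \|w_c^*\|_{\mathbf P}^2=(1-\rho)\hat\Delta_c .$$
Dividing the identity in Lemma 1 by $\sqrt\theta$ gives the representation, with $\|b_c\|^2\le(1-\rho)\hat\Delta_c\|\mathbf H_c\|/\theta$.

Let $\lambda_j$ be the nonzero eigenvalues of $\mathbf U^+\hat{\mathbf\Lambda}^c$. There are at most $k$ of them, and they sum to $\tau_c$. Diagonalizing $\mathbf U$ and $\hat{\mathbf\Lambda}^c$ simultaneously on the range of $\mathbf U$ shows that the nonzero eigenvalues of $\mathbf H_c/\theta$ are $\lambda_j/(1-\rho+\rho\lambda_j)$. For $\lambda>0$,
$$\frac{(1-\rho)\lambda}{1-\rho+\rho\lambda}\le\min\Big\{\lambda,\frac{1-\rho}\rho\Big\},\qquad \frac{\lambda}{1-\rho+\rho\lambda}\le\rho+(1-\rho)\lambda .$$
The second inequality holds because $(\rho+(1-\rho)\lambda)(1-\rho+\rho\lambda)=\lambda+\rho(1-\rho)(1-\lambda)^2$. The first inequality gives the bound on $b_c$. The second gives $\operatorname{tr}\mathbf H_c^2\le\operatorname{tr}\mathbf H_c\le\theta(\rho k+(1-\rho)\tau_c)$, and $\theta\le\rho+\mu_c$. ∎

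We abbreviate $\varphi_c=\varphi_c(\Delta)$ and record that
$$\text{either}\quad\varphi_c=k\Delta\quad\text{or}\quad\Delta(1-\rho_c)/\rho_c\le\varphi_c. \tag{8}$$
Indeed, $\varphi_c=kv_c$ gives $\rho_c=1$, and $\varphi_c=\sqrt{kv_c\Delta}$ gives $\Delta/\rho_c=\varphi_c$.

**Lemma 3:** Let $z_s$ be independent, let fixed numbers $a_s\ge0$ sum to one, and suppose that $\mathbf\Lambda=\sum_sa_s\mathbb Ez_sz_s^T$ is invertible. Suppose also that $\|u^Tz_s\|_{\psi_2}\le K\|u\|_{\mathbf\Lambda}$ for all $u$ and $s$, with $K\ge1$. There is an absolute $C_0$ such that, if $0<\delta\le1$ and $\max_sa_s\le\delta^2/(C_0K^4(k+t))$, then with probability at least $1-2e^{-t}$,
$$(1-\delta)\mathbf\Lambda\preceq\sum_sa_sz_sz_s^T\preceq(1+\delta)\mathbf\Lambda .$$

*Proof:* This is the standard net argument of [20]. After whitening, $\mathbf\Lambda=\mathbf I$. For a unit vector $u$, the centered squares of $u^Tz_s$ have sub-exponential norm at most $4K^2$. By Bernstein's inequality [20, Prop. 5.16], their weighted sum exceeds $\delta/2$ in absolute value with probability at most $2\exp(-c_0\delta^2/(K^4\max_sa_s))$, for an absolute $c_0>0$. Take a union bound over a $1/4$-net of the sphere of size at most $9^k$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. ∎

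### B. Proofs of Theorem 1 and Corollary 1

Theorem 1 follows from Lemma 1, the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, and (6) with $\mathbf A=\mathbf H_c$ and variance parameter $\bar\omega\sigma^2$.

For the corollary, the conditioning event and Assumption 2 give
$$\bar\omega\le\frac{a_\beta^c}n,\qquad \|w_c^*\|^2_{\mathbf P}\le(1+\delta)\Delta,\qquad \bar{\mathbf\Lambda}^c\preceq\frac{m\|\tilde{\mathbf\Gamma}\|^2}{1-\delta}\mathbf S .$$
By the Courant–Fischer theorem, the eigenvalues $\hat g_j$ of $m\mathbf P^{-1}\mathbf S$ are within a factor $(1+\delta)/(1-\delta)$ of $g_j$. The nonzero eigenvalues of $\mathbf H_c$ are $h_j=\hat g_j/(m+\hat g_j)$. Hence $mh_j(1-h_j)\le(1+\mathcal O(\delta))\tilde g_j^2/g_j$ and $mh_j^2\le(1+\mathcal O(\delta))\tilde g_j^2/m$. Substituting into Theorem 1 finishes the proof. ∎

### C. Proofs of Theorem 2 and Corollary 2

Take $C=\max\{1,4C_0\}$, so that (4) applies. By Lemma 3 and a union bound, with probability at least $1-2e^{-t}$,
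$$\tfrac12\mathbf\Lambda^c\preceq\hat{\mathbf\Lambda}^c\preceq\tfrac32\mathbf\Lambda^c\quad\text{for all }c.$$
Condition on such features. For $W=(w_c)_c$, put $\|W\|_*^2=\sum_c\pi_c\|w_c\|^2_{\hat{\mathbf\Lambda}^c}$. Then $\mathcal E\le2\|\hat W-W^*\|_*^2$ and $\hat\Delta_c\le3\Delta/2$.

The derivative of $\log\det\mathbf U$ at $\mu$ in the feasible direction $\mathbf e_c-\mu$ is $\tau_c-k$. Optimality of $\mu$ therefore gives $\tau_c\le k$ for every $c$. By (7) and (8),
$$\|b_c\|^2\le\tfrac32\varphi_c,\qquad v_c\operatorname{tr}\mathbf H_c^2\le\varphi_c+\mu_ckv_c .$$
Apply (6) to the vector of all noise variables and the block-diagonal matrix with blocks $\sqrt{\pi_c/n^c}\,\mathbf H_c$. With probability at least $1-e^{-t}$,
$$\|\hat W-W^*\|_*^2\le2\sum_c\pi_c\|b_c\|^2+4\sum_c\pi_cv_c\operatorname{tr}\mathbf H_c^2+6tV\le\sum_c\pi_c(7\varphi_c+4\mu_ckv_c)+6tV. \tag{9}$$
Since $\sum_c\pi_c\mu_cv_c\le V$, Theorem 2 follows. ∎

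For the corollary, note that $\mathcal R(D)$ is continuous and nondecreasing in $D$. It starts at $kV$ and is constant for large $D$. Let $J\ge1$ be the least integer with $2^JkV\ge\mathcal R(\infty)$. For $1\le j<J$, choose $D_j$ with $\mathcal R(D_j)=2^jkV$, and set $D_J=\infty$.

Let $\hat W_j$ be the estimator with $D_j$ in place of $\Delta$, and put $T_j^2=13\cdot2^jkV+6tV$. Output $\hat W_{\hat\jmath}$, where $\hat\jmath$ is the least $j$ such that $\|\hat W_j-\hat W_l\|_*\le2T_l$ for all $j<l\le J$.

Let $j_*$ be the least $j$ with $D_j\ge\Delta$. Then $2^{j_*}kV\le2\mathcal R(\Delta)$. For $j\ge j_*$, Assumption 2 holds with $D_j$. So (9), with $t+j$ in place of $t$, gives $\|\hat W_j-W^*\|_*\le T_j$ except with probability $e^{-t-j}$. These probabilities sum to less than $e^{-t}$.

When all these bounds hold, $j_*$ passes the test, so $\hat\jmath\le j_*$ and $\|\hat W_{\hat\jmath}-W^*\|_*\le3T_{j_*}$. Thus $\mathcal E\le18T_{j_*}^2\le468\,\mathcal R(\Delta)+108tV$. ∎

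### D. Proof of Theorem 3

Tasks with $\mu_c=0$ have $\pi_c=0$ and can be ignored. Lemma 2 applies to all other tasks. Let
$$L_c=\mathbb E\,\mathbb E_{z\sim Q^c}\big(f_c(z)-z^Tw_c^*\big)^2 .$$
Then $\mathbb E\,\mathcal E\le\sum_c\pi_cL_c$, and clipping gives $L_c\le4\sigma^2$.

*Step 1: From sample error to test error.* We show that
$$L_c\le10\,\mathbb E\|b_c\|^2+46\,v_c\,\mathbb E\operatorname{tr}\mathbf H_c^2. \tag{10}$$
Samples at different clients are not exchangeable, so we compare each sample with its own independent copy.

Rescale the weights so that $\omega_s=1$ on $\mathcal S^c$. This changes neither $\hat w_c$ nor $\mathbf H_c$. Fix $s\in\mathcal S^c$, and let $z'$ be an independent copy of $z_s$. Let $\mathbf G_0$ and $w_0$ be the Gram matrix and the estimator with sample $s$ deleted. The weights are deterministic, so $(\mathbf G_0,w_0)$ is independent of $(z_s,z',\epsilon_s)$.

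Put $e=z_s^T(w_0-w_c^*)$. Put $q=z_s^T\mathbf G_0^+z_s$ if $z_s$ is in the range of $\mathbf G_0$, and $q=\infty$ otherwise. Define $(e',q')$ from $z'$ in the same way, so that it has the same law as $(e,q)$. The leverage $h=(\mathbf H_c)_{ss}$ equals $q/(1+q)$, read as $1$ when $q=\infty$.

For $q<\infty$, the Sherman–Morrison formula gives $\hat w_c=w_0+\mathbf G_0^+z_s(\epsilon_s-e)/(1+q)$. With $\chi=z'^T\mathbf G_0^+z_s/(1+q)$, this yields
$$z_s^T(\hat w_c-w_c^*)=\frac{e+q\epsilon_s}{1+q},\qquad z'^T(\hat w_c-w_c^*)=e'-\chi e+\chi\epsilon_s. \tag{11}$$

On the event $\mathcal A=\{q\le1,\ q'\le1\}$, the Cauchy–Schwarz inequality gives
$$\chi^2\le\frac{qq'}{(1+q)^2}\le\min\Big\{\frac14,\frac{q^2+q'^2}2\Big\},\qquad (e'-\chi e)^2\le\frac54(e^2+e'^2).$$
Integrating over $\epsilon_s$ and using the equality of laws, we obtain
$$\mathbb E\big[(z'^T(\hat w_c-w_c^*))^2\mathbf 1_{\mathcal A}\big]\le\mathbb E\big[(\tfrac52e^2+\sigma^2q^2)\mathbf 1_{\{q\le1\}}\big]\le10\,\mathbb E\big(z_s^T(\hat w_c-w_c^*)\big)^2+4\sigma^2\mathbb Eh^2 .$$
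The last step uses the first identity in (11), together with $(1+q)^2\le4$ and $q\le2h$ on $\{q\le1\}$.

Clipping does not increase the error. Outside $\mathcal A$, the clipped squared error is at most $4\sigma^2$, and this event has probability at most $2\mathbb P(h>1/2)\le8\mathbb Eh^2$. Averaging over $s\in\mathcal S^c$ turns the law of $z'$ into $Q^c$ and gives
$$L_c\le10\,\mathbb E\|\hat w_c-w_c^*\|^2_{\hat{\mathbf\Lambda}^c}+36\,v_c\,\mathbb E\operatorname{tr}\mathbf H_c^2 .$$
By Lemma 2, the first expectation is at most $\mathbb E\|b_c\|^2+v_c\mathbb E\operatorname{tr}\mathbf H_c^2$. This proves (10).

*Step 2: The bias.* The variables $\hat\Delta_c$ and $\tau_c$ are dependent, so we delete one task at a time. For $c'\ne c$, put
$$\tau_c^{(c')}=\operatorname{tr}\big((\mathbf U-\mu_{c'}\hat{\mathbf\Lambda}^{c'})^+\hat{\mathbf\Lambda}^c\big).$$
For $\mathbf A\succeq0$ and $z$ in its range, $z^T\mathbf A^+z=\sup_u(2u^Tz-u^T\mathbf Au)$. Since $\mu_c>0$, the features of task $c$ lie in the range of $\mathbf U-\mu_{c'}\hat{\mathbf\Lambda}^{c'}$, and hence $\tau_c\le\tau_c^{(c')}$. Moreover, $\tau_c^{(c')}$ is independent of $\hat{\mathbf\Lambda}^{c'}$. Therefore
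$$\mathbb E[\hat\Delta_c\tau_c]\le\Delta\tau_c',\qquad\text{where}\quad\tau_c'=\sum_{c'\ne c}\mu_{c'}\mathbb E\tau_c^{(c')}.$$
Also $\mathbb E\hat\Delta_c\le\Delta$. In both cases of (8), the bound (7) now gives $\mathbb E\|b_c\|^2\le\varphi_c(1+\tau_c'/k)$.

*Step 3: Summing over tasks.* The sums $\sum_c\mu_c\tau_c$ and $\sum_{c\ne c'}\mu_c\tau_c^{(c')}$ are ranks of $k\times k$ matrices. Writing $\bar\tau_c=\mathbb E\tau_c$, we get
$$\sum_c\mu_c\bar\tau_c\le k,\qquad\sum_c\mu_c\tau_c'\le k .$$
Set $\ell_c=\mu_c(k+\bar\tau_c)/2$ and $B_c=10(1+\tau_c'/k)+46(1+\bar\tau_c/k)$. Then $\sum_c\ell_c\le k$ and $\sum_c\mu_cB_c\le112$. By (7), (10) and Step 2, $L_c\le B_c\varphi_c+92\,\ell_cv_c$. Since also $L_c\le4\sigma^2$,
$$L_c\le B_c\min\{\sigma^2,\varphi_c\}+92\min\{\sigma^2,\ell_cv_c\}.$$
Let $\Phi$ be the second sum in (3), so that $\pi_c\min\{\sigma^2,\varphi_c\}=\Phi\mu_c$. Then
$$\sum_c\pi_cL_c\le112\,\Phi+92\sum_c\pi_c\min\{\sigma^2,\ell_cv_c\}\le112\,\mathcal R(\Delta).\qquad∎$$

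### E. Proof of Theorem 4

Projecting $f_c$ onto the linear functions in $L^2(\bar Q^c)$ cannot increase the excess risk. We may therefore assume that the rule outputs heads $\hat w_c$.

*Step 1: Reduction to a geometric condition.* Let $\mathcal T$ be a set of tasks. For $c\in\mathcal T$, take an integer $1\le d_c\le n^c$ and a number $\gamma_c>0$ with $\gamma_c^2\le v_c/8$. Take also vectors $u_{c,j},u_{c,j}^*$, $j\in[d_c]$, with $u_{c,j}^Tu^*_{c,l}=\mathbf 1\{j=l\}$. These vectors may be random, but their norms are fixed and they are revealed to the rule.

Draw independent uniform signs $\zeta_{c,j}$, and set
$$w_c^*=\gamma_c\sum_j\zeta_{c,j}u^*_{c,j},\qquad \mathbf\Lambda^c=\sum_ju_{c,j}u_{c,j}^T+\eta\mathbf I .$$
The sums are empty for $c\notin\mathcal T$. The noise is $\mathcal N(0,\sigma^2)$, and all clients use the same feature distribution for a given task.

- In class (a), take $Q^c=\mathcal N(0,\mathbf\Lambda^c)$ and $\bar Q^c=\mathcal N(0,\kappa_c\mathbf\Lambda^c)$. Choose $\eta>0$ so small that $\eta\|u^*_{c,j}\|^2\le1$ and $\eta\|w_c^*\|^2\le\Delta/2$ always hold.
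- In class (b), take $\eta=0$, and let $Q^c=\bar Q^c$ be uniform on $\{\sqrt{d_c}\,u_{c,j}\}_j$, with $z=0$ for $c\notin\mathcal T$. Assumption 4 holds because $(z^Tw_c^*)^2=d_c\gamma_c^2\le\sigma^2$.

In both classes, Assumption 2 holds whenever
$$\sum_j(u_{c',j}^Tw_c^*)^2\le\Delta/2\quad\text{for all distinct }c,c'\in\mathcal T. \tag{12}$$
Call $Z=\sum_{c\in\mathcal T}\pi_cd_c\gamma_c^2$ the value of the construction. We claim that if $Z>0$ and (12) fails with probability at most $1/64$, then some admissible instance has $\mathbb P(\mathcal E\ge Z/8)\ge1/8$.

To see this, let $\hat\zeta_{c,j}$ be the sign of $u_{c,j}^T\hat w_c$, with ties broken arbitrarily. Then
$$\mathcal E\ge\sum_{c,j}\pi_c(u_{c,j}^T\hat w_c-\gamma_c\zeta_{c,j})^2\ge\sum_{c,j}\pi_c\gamma_c^2\,\mathbf 1\{\hat\zeta_{c,j}\ne\zeta_{c,j}\}=:ZF,$$
where $0\le F\le1$. Two sign patterns that differ only at $(c,j)$ give data distributions with Kullback–Leibler divergence
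$$\frac{n^c\|2\gamma_cu^*_{c,j}\|^2_{\mathbf\Lambda^c}}{2\sigma^2}\le\frac{4\gamma_c^2}{v_c}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is therefore wrong with probability at least $1/4$. Hence $\mathbb EF\ge1/4$ and $\mathbb P(F\ge1/8)\ge1/7$.

The events (12) and $\{F\ge1/8\}$ thus hold together with probability at least $1/7-1/64>1/8$. Averaging over the vectors and signs proves the claim. We now give three constructions.

*Step 2: Disjoint coordinates.* The maximum in (3) is that of $\sum_c\pi_cv_c\ell_c$ subject to $0\le\ell_c\le n^c$ and $\sum_c\ell_c\le k$. Greedy allocation attains it at integers $\ell_c$. Give each task with $\ell_c\ge1$ its own $d_c=\ell_c$ standard basis vectors, used as both $u_{c,j}$ and $u^*_{c,j}$, and take $\gamma_c^2=v_c/8$. The left side of (12) is zero. The value is $1/8$ of the first term of (3).

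For the other two constructions, put $\Delta'=\Delta/r^2$ and $x_c=\sqrt{k\Delta'/v_c}$, and take
$$d_c=\max\big\{1,\min\{\lfloor x_c\rfloor,k,n^c\}\big\},\qquad \gamma_c^2=\frac1{128}\min\Big\{v_c,\frac{k\Delta'}{d_c^2}\Big\}.$$
If $x_c<1$, then $128\,d_c\gamma_c^2=k\Delta'$. Otherwise $128\,d_c\gamma_c^2=v_cd_c\ge v_c\min\{x_c/2,k,n^c\}$. In both cases,
$$d_c\gamma_c^2\ge\frac{\min\{\sigma^2,\varphi_c(\Delta')\}}{256},\qquad \frac{64r^2\gamma_c^2d_c^2}{k}\le\frac\Delta2. \tag{13}$$

*Step 3: Random subspaces.* Let $\mathcal T=\{c:d_c\ge(\log M)/(2r)\}$. Draw independent uniformly random orthonormal frames $(o_{c,j})_{j\le d_c}$. Set $u_{c,j}=o_{c,j}/\sqrt{d_c}$ and $u^*_{c,j}=\sqrt{d_c}\,o_{c,j}$. Then $\|w_c^*\|^2=\gamma_c^2d_c^2$. The left side of (12) is $\|\mathbf\Pi_{c'}w_c^*\|^2/d_{c'}$, where $\mathbf\Pi_{c'}$ projects onto the span of the frame of task $c'$.

By [21, Lemma 2.2], a uniformly random rank-$d$ projection $\mathbf\Pi$ satisfies, for fixed $w$ and $\lambda>1$,
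$$\mathbb P\big(\|\mathbf\Pi w\|^2>\lambda d\|w\|^2/k\big)\le e^{d(1-\lambda+\log\lambda)/2}.$$
For $\lambda=64r$ and $d=d_{c'}$, this is at most $e^{-\lambda d/4}\le M^{-8}$. Since $w_c^*$ is independent of $\mathbf\Pi_{c'}$, a union bound and (13) show that (12) fails with probability at most $M^{-6}\le1/64$.

*Step 4: Graphs of polynomials.* Let $\mathcal T=\{c:d_c<(\log M)/(2r)\}$. In the first case of the definition of $r$, this set is empty, because $d_c\ge\min\{x_c/2,k,n^c\}\ge(\log M)/2$. So assume $r\ge4\log M/\log k$.

By Bertrand's postulate, there is a prime $p$ with $\sqrt k/2\le p\le\sqrt k$. Then $p\ge\max\{2,\sqrt k/2\}\ge k^{1/4}$. Consequently $p^r\ge M$, and $d_c<(\log k)/8\le p$ for $c\in\mathcal T$.

Identify $p^2$ of the $k$ coordinates with $\mathbb F_p^2$. Assign to the tasks distinct polynomials over $\mathbb F_p$ of degree at most $r$. Each graph has $p$ points, and two graphs share at most $r$ points. In the graph of task $c$, choose $d_c$ disjoint blocks of size $h_c=\lfloor p/d_c\rfloor\ge p/(2d_c)$. Let $u_{c,j}$ be the indicator vector of block $j$, and let $u^*_{c,j}=u_{c,j}/h_c$.

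The head $w_c^*$ is supported on the graph of task $c$, and its entries have magnitude at most $\gamma_c/h_c$. For every choice of signs and every $c'\neq c$ in $\mathcal T$,
$$\sum_j(u_{c',j}^Tw_c^*)^2\le\Big(\sum_j|u_{c',j}^Tw_c^*|\Big)^2\le\frac{r^2\gamma_c^2}{h_c^2}\le\frac{16r^2\gamma_c^2d_c^2}{k}.$$
By (13), condition (12) holds.

*Step 5: Conclusion.* The task sets of Steps 3 and 4 partition $[M]$. By (13), the values of the three constructions sum to at least $\mathcal R(\Delta')/256$. One of them has value at least $\mathcal R(\Delta')/768$, and Step 1 completes the proof. ∎
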